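\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\noindent\textit{Proof. }}{\hfill$\blacksquare$\medskip}
\newcommand{\prob}[4][Question]{\begin{quote}\textsc{#2}\\ \textbf{Input:} #3\\ \textbf{#1:} #4\end{quote}}
\newcommand{\SWAP}{\textsc{Swap LS MM}\xspace}
\newcommand{\INSERT}{\textsc{Insert LS MM}\xspace}
\newcommand{\CSP}{\textsc{Binary CSP}\xspace}
\newcommand{\UFP}{\textsc{UFP-Cover}\xspace}
\newcommand{\Wone}{\ensuremath{\mathrm{W}[1]}\xspace}
\newcommand{\FPT}{\ensuremath{\mathrm{FPT}}\xspace}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\jf}{j_{\mathrm{first}}}
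\newcommand{\jl}{j_{\mathrm{last}}}
\newcommand{\dem}{\mathrm{dem}}
\newcommand{\val}{\mathrm{val}}

\title{Swap and Insert Local Search for Single-Machine Scheduling\\ Is W[1]-Hard for Two Product Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization on a single machine with deadlines and with setup times between product types. Given a feasible schedule, the local search task is to find a better one that can be reached by at most~$k$ swaps, or by at most~$k$ insertions. Balzereit et al.\ showed that both tasks are \Wone-hard for~$k$ when every job has its own type. They asked whether the tasks are fixed-parameter tractable for~$k+t$, where~$t$ is the number of types. We show that the answer is no unless $\FPT=\Wone$: both tasks are \Wone-hard for~$k$ even if all jobs but one have the same type, each setup takes one time unit, and all numbers are given in unary. On the other hand, we solve both tasks in $(kt\nu)^{\Oh(k)}\cdot|I|^{\Oh(1)}$ time, where~$\nu$ is the number of distinct processing times and~$|I|$ is the input size. Finally, for numbers given in binary, we show that hardness for~$k+t$ persists with only five distinct deadlines.
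\end{abstract}

\section{Introduction}
A machine that manufactures several types of products loses time whenever it is changed over from one type to another. Long runs of one type keep this loss small, but deadlines may force the types to be interleaved. We study the resulting sequencing problem. Each job has a processing time, a deadline, and a type, and a matrix specifies the setup times between types. One looks for an order of the jobs that respects all deadlines and finishes as early as possible.

The problem is NP-hard, and it is often attacked by hill climbing. In \emph{parameterized local search}, one step of the hill climber may combine up to~$k$ elementary operations. Two standard operations are the \emph{swap}, which exchanges two jobs, and the \emph{insertion}, which moves one job to another place. Trying all combinations of~$k$ operations takes $n^{\Oh(k)}$ time for~$n$ jobs, and one would like to remove~$k$ from the exponent.

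Balzereit, Gr\"uttemeier, Morawietz, Reinhardt, Windmann, and Wolf~\cite{BGM+24} proved that this is impossible for both operations unless $\FPT=\Wone$. Their reduction starts from local search for the \textsc{Traveling Salesperson Problem} (TSP) and gives each job a type of its own. In applications, however, the number~$t$ of types tends to be small; it is eight in their industrial use case. They therefore asked whether the two neighborhoods can be searched in $f(k+t)\cdot|I|^{\Oh(1)}$ time, where~$|I|$ is the input size. This question is the subject of the present work.

\paragraph{Related Work.}
For constant~$t$, an optimal schedule can be computed in polynomial time by dynamic programming~\cite{MP89,BGM+24}. Neighborhoods that rearrange windows of~$k$ consecutive jobs can be searched in \FPT time for~$k$~\cite{BGM+24}. Hardness of parameterized local search for TSP is due to Marx~\cite{M08} and Guo et al.~\cite{GHNS13}. For a large class of partitioning problems, a small number of item types does make local search fixed-parameter tractable~\cite{GMS25}. Rohwedder et al.~\cite{RSV24} study $k$-swaps between parallel machines. We know of no earlier answer to the question above.

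Our main reduction passes through \textsc{Unsplittable Flow Cover} (\UFP). Its connection to single-machine scheduling is known from approximation algorithms~\cite{BP14,HMW14}. Cristi, Mari, and Wiese~\cite{CMW20} showed that \UFP is \Wone-hard for the solution size, and that it becomes fixed-parameter tractable if there are few task sizes or if the demands may be violated slightly. Our results follow the same pattern. Our algorithm combines two known ideas: enumerating the combinatorial shape of a move before choosing its positions, as de Berg et al.~\cite{BBJW16} do for $k$-\textsc{opt}, and the tractability of min-closed constraints, which is due to Jeavons and Cooper~\cite{JC95}.

\paragraph{Our Contribution.}
All results hold for swaps and for insertions. Our main result (Theorem~\ref{thm:main}) lowers the number of types in the hardness theorem of Balzereit et al.\ from~$n$ to two. Local search is \Wone-hard for~$k$ even if the second type consists of a single job, each setup takes one time unit, and all numbers are given in unary. This answers their question in the negative unless $\FPT=\Wone$. Two types are the minimum, since with one type all schedules have the same makespan. On these instances, finding an optimal schedule is easy, whereas finding a better schedule nearby is hard.

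The hard instances of Balzereit et al.\ have unit processing times and no deadlines. Neither property can be kept for small~$t$ unless $\FPT=\Wone$. We give an algorithm with running time $(kt\nu)^{\Oh(k)}\cdot|I|^{\Oh(1)}$, where~$\nu$ is the number of distinct processing times (Theorem~\ref{thm:fpt}). It yields fixed-parameter tractability for~$k+t$ if the processing time of a job depends only on its type, or if there are no deadlines. For arbitrary instances, it does so if the output may exceed deadlines by a fixed fraction of the largest processing time (Corollary~\ref{cor:fpt}).

A small number~$\mu$ of distinct deadlines does not help in the same way. For numbers given in binary, we prove \Wone-hardness for~$k+t$ with $\mu\le5$ (Theorem~\ref{thm:five}). For this encoding, and assuming $\FPT\ne\Wone$, this settles the complexity for~$k$ combined with any subset of $\{t,\nu,\mu\}$ (Corollary~\ref{cor:class}).

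For unary numbers, we also show that the decision problems are \Wone-complete, and that they admit an exponent of~$o(k)$ exactly if binary constraint satisfaction with~$m$ constraints admits an exponent of~$o(m)$ (Theorem~\ref{thm:equiv}). None of our results uses the Exponential Time Hypothesis, whose refutation has recently been announced (see~\cite{KPS+26}).

\section{Preliminaries}
We use the model of~\cite{BGM+24}. For integers~$a$ and~$b$, let $[a,b]:=\{i\in\mathbb{Z}\mid a\le i\le b\}$.

\begin{definition}
A \emph{job}~$j$ has a processing time $p_j\in\mathbb{N}_0$, a deadline $d_j\in\mathbb{N}_0\cup\{\infty\}$, and a type~$\tau_j$ from a finite set~$\mathcal{T}$. A \emph{setup mapping} is a function $\ell\colon\mathcal{T}\times\mathcal{T}\to\mathbb{N}_0$ that obeys the triangle inequality and has $\ell(\tau,\tau)=0$ for all~$\tau$.
\end{definition}

\begin{definition}
A \emph{schedule} of a set~$J$ of~$n$ jobs is an ordering $\pi=(\pi(1),\dots,\pi(n))$ of~$J$. Its $i$th job completes at time
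\[
C_\pi(i):=\sum_{h=1}^{i}p_{\pi(h)}+\sum_{h=2}^{i}\ell(\tau_{\pi(h-1)},\tau_{\pi(h)}).
\]
The schedule is \emph{feasible} if $C_\pi(i)\le d_{\pi(i)}$ for all $i\in[1,n]$. Its \emph{makespan} is $C^\pi_{\max}:=C_\pi(n)$.
\end{definition}

In particular, $C_\pi(0)=0$. For $i=n$, the second sum is the \emph{total setup time} of~$\pi$. Comparing makespans is the same as comparing total setup times. We write $\pi[a,b]$ for $(\pi(a),\dots,\pi(b))$ and~$\circ$ for concatenation. The numbers of distinct types, processing times, and deadlines are denoted by~$t$, $\nu$, and~$\mu$. Numbers are encoded in binary, except in \emph{unary} instances, where all numbers are encoded in unary.

\paragraph{Parameterized Local Search.}
The \emph{swap distance} of two schedules is the least number of swaps that turns one into the other. The \emph{insert distance} is defined likewise. For each of these two distances~$\delta$, we consider the following problem.

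\prob[Task]{$\delta$ Local Search Makespan Minimization ($\delta$ LS MM)}{Jobs~$J$, a setup mapping~$\ell$, a feasible schedule~$\pi$, and an integer $k\ge1$.}{Find a schedule~$\pi'$ with $\delta(\pi,\pi')\le k$ that is \emph{better} than~$\pi$, meaning that it is feasible and has smaller makespan, or report that there is none.}

The two problems are called \SWAP and \INSERT. Statements about hardness and completeness refer to deciding whether~$\pi'$ exists. A deadline of~$\infty$ can always be replaced by~$C^\pi_{\max}$ without changing the set of better schedules. For background on \FPT and \Wone, see~\cite{C+15}.

\begin{observation}\label{obs:moved}
Let~$\pi$ and~$\pi'$ be schedules of~$J$.
\begin{enumerate}
\item[a)] Their insert distance is at most~$k$ if and only if they become equal after deleting some set of at most~$k$ jobs from both.
\item[b)] If their swap distance is at most~$k$, then at most~$2k$ jobs change their position, and at most~$k$ jobs have a later position in~$\pi'$ than in~$\pi$.
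\end{enumerate}
\end{observation}
\begin{proof}
a) Jobs that are never reinserted keep their relative order. Conversely, take the deleted jobs in the order of~$\pi'$, and move each one directly behind its predecessor in~$\pi'$, or to the front if it has none.

b) Each swap involves two jobs. The permutation that maps old to new positions is a product of at most~$k$ transpositions, so it has at least $n-k$ cycles, counting fixed points. In each cycle, the job with the largest old position does not get a later one.
\end{proof}

Let~$\pi'$ be within distance~$k$ of~$\pi$. For the insert distance, we fix a set as in~a) and call its jobs \emph{moved}. For the swap distance, the \emph{moved} jobs are those that change their position. In both cases, the unmoved jobs keep their relative order.

\paragraph{Constraint Satisfaction.}
An instance of \CSP consists of variables with explicitly listed finite domains and of~$m$ constraints. Each constraint lists the allowed pairs of values for two variables. The question is whether some assignment satisfies all constraints. The problem is \Wone-hard for~$m$, since $\binom{q}{2}$ constraints can express that a graph has a clique of size~$q$.

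\section{Local Search with Few Processing Times}
In this section, we show that both problems are fixed-parameter tractable for $k+t+\nu$. We first describe the neighbors of a schedule by a bounded number of templates. We then recall a subroutine for a special kind of constraints, and finally use it to decide where a template should be applied.

\paragraph{Templates.}
Every neighbor of~$\pi$ arises by cutting~$\pi$ into a few blocks and permuting them. A template records the permutation, but not the positions of the cuts.

\begin{definition}
A \emph{template} is a triple $(r,\rho,S)$, where $r\in[1,4k+1]$, $\rho$ is a permutation of $[1,r]$, and $S\subseteq[1,r]$, subject to the following condition.
\begin{itemize}
\item For the swap distance, $|S|\le2k$ and~$\rho$ is a product of at most~$k$ transpositions of elements of~$S$.
\item For the insert distance, $|S|\le k$ and the indices outside~$S$ appear in increasing order in $(\rho(1),\dots,\rho(r))$.
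\end{itemize}
A \emph{cut vector} for the template is an integer vector~$x$ with $0=x_0<x_1<\dots<x_r=n$ and $x_a=x_{a-1}+1$ for all $a\in S$. It defines the \emph{blocks} $B_a:=\pi[x_{a-1}+1,x_a]$ and the schedule $\pi_x:=B_{\rho(1)}\circ\dots\circ B_{\rho(r)}$.
\end{definition}

The templates can be listed in $k^{\Oh(k)}$ time. For both distances, the blocks with indices outside~$S$ keep their relative order.

\begin{proposition}\label{prop:templates}
The schedules within distance~$k$ of~$\pi$ are exactly the schedules~$\pi_x$, taken over all templates and all their cut vectors.
\end{proposition}
\begin{proof}
Exchanging two blocks that consist of one job each is a swap. This and Observation~\ref{obs:moved}~a) show that every~$\pi_x$ is within distance~$k$.

Conversely, suppose that~$\pi'$ arises from at most~$k$ swaps. Make each position involved in a swap a block with index in~$S$. The remaining positions form at most $2k+1$ maximal intervals, which are the other blocks. Now suppose that~$\pi'$ arises from at most~$k$ insertions. Make each moved job a block with index in~$S$. Cut the sequence of unmoved jobs wherever two consecutive ones are separated by a moved job in~$\pi$ or in~$\pi'$. This gives at most $2k+1$ further blocks, and each of them is contiguous in both schedules.
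\end{proof}

\paragraph{A Subroutine for Min-Closed Constraints.}
A set of integer pairs is \emph{min-closed} if, together with $(y,z)$ and $(y',z')$, it contains $(\min(y,y'),\min(z,z'))$. We include the short proof of the following known fact.

\begin{proposition}[Jeavons and Cooper~\cite{JC95}]\label{prop:minclosed}
For an instance of \CSP with integer domains and min-closed constraints, one can find a solution, or detect that there is none, in polynomial time.
\end{proposition}
\begin{proof}
We may assume that no domain is empty. We maintain an assignment that is coordinatewise at most every solution, starting with the minima of the domains. Suppose that it violates a constraint. Consider the allowed pairs of this constraint that are coordinatewise at least the current pair of values. If there are none, then there is no solution. Otherwise, their coordinatewise minimum is allowed, and we raise the two variables to it. This keeps the invariant and strictly increases a variable. Hence, the number of rounds is at most the sum of the domain sizes.
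\end{proof}

\paragraph{Fixed-Parameter Algorithms.}
The idea is to guess enough information to know by how much each block is shifted in time. The deadlines then become constraints on pairs of cuts. The deadlines may vary arbitrarily along~$\pi$, but these constraints are min-closed nonetheless.

\begin{theorem}\label{thm:fpt}
\SWAP and \INSERT can be solved in $(kt\nu)^{\Oh(k)}\cdot|I|^{\Oh(1)}$ time.
\end{theorem}
\begin{proof}
We iterate over all templates $(r,\rho,S)$ and all \emph{profiles}. A profile specifies the types of the first and the last job of each block, and the processing time of the single job of~$B_a$ for each $a\in S$. There are at most $t^{8k+2}\nu^{2k}$ profiles per template. Fix a template and a profile, and let~$x$ be a cut vector that agrees with the profile.

Let~$s_a$ and~$s'_a$ be the setup times directly before~$B_a$ in~$\pi$ and in~$\pi_x$, where the first block of a schedule gets the value~$0$. These numbers are determined by the template and the profile. So is $C^{\pi_x}_{\max}-C^\pi_{\max}=\sum_a(s'_a-s_a)$, and we discard the profile unless this difference is negative. It remains to decide whether~$x$ can be chosen such that~$\pi_x$ is feasible.

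Write $b\preceq a$ if $b=a$ or~$b$ appears before~$a$ in $(\rho(1),\dots,\rho(r))$. Let~$\kappa(a)$ be the largest $b\in[1,r]\setminus S$ with $b\preceq a$, or~$0$ if there is none. Let~$\lambda_b$ be the sum of the processing and setup times inside~$B_b$. In~$\pi_x$, the block~$B_a$ ends at time $C_\pi(x_{\kappa(a)})+\Delta_a$, where
\begin{equation}\label{eq:delta}
\Delta_a:=\sum_{b\preceq a}(s'_b+\lambda_b)-\sum_{b\le\kappa(a)}(s_b+\lambda_b).
\end{equation}
For $b\notin S$, we have $b\preceq a$ if and only if $b\le\kappa(a)$. Thus, all~$\lambda_b$ with $b\notin S$ cancel in~\eqref{eq:delta}, and~$\Delta_a$ is determined by the template and the profile. If $a\notin S$, then $\kappa(a)=a$, and the completion time of every job of~$B_a$ changes by exactly~$\Delta_a$.

Now regard $x_0,\dots,x_r$ as variables with domains $\{0\}$ for~$x_0$, $\{n\}$ for~$x_r$, and $[1,n-1]$ for the others. Each entry of the profile concerns a job $\pi(x_a)$ or $\pi(x_a+1)$, so agreement with the profile only restricts these domains. The cut vectors for which~$\pi_x$ is feasible are then described by the following constraints:
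\begin{enumerate}
\item[(i)] for $a\in S$: $x_a=x_{a-1}+1$;
\item[(ii)] for $a\in S$: $C_\pi(x_{\kappa(a)})+\Delta_a\le d_{\pi(x_a)}$;
\item[(iii)] for $a\in[1,r]\setminus S$: $x_{a-1}<x_a$, and $C_\pi(i)+\Delta_a\le d_{\pi(i)}$ for all $i\in[x_{a-1}+1,x_a]$.
\end{enumerate}
Constraint~(i) is clearly min-closed. For~(ii), let $(y,z)$ and $(y',z')$ be allowed values of $(x_{\kappa(a)},x_a)$ with $z\le z'$. Since~$C_\pi$ is non-decreasing,
\[
C_\pi(\min(y,y'))+\Delta_a\le C_\pi(y)+\Delta_a\le d_{\pi(z)},
\]
so $(\min(y,y'),z)$ is allowed. For~(iii), let $(y,z)$ and $(y',z')$ be allowed values of $(x_{a-1},x_a)$ with $y\le y'$. Then $[y+1,\min(z,z')]$ is a non-empty subset of $[y+1,z]$, so $(y,\min(z,z'))$ is allowed.

Hence, Proposition~\ref{prop:minclosed} handles each template and profile in polynomial time. By Proposition~\ref{prop:templates}, we find a better schedule within distance~$k$ exactly if one exists.
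\end{proof}

The dependence on~$\nu$ disappears in the following situations. Let~$p_{\max}$ be the largest processing time.

\begin{corollary}\label{cor:fpt}
The following holds for \SWAP and \INSERT.
\begin{enumerate}
\item[a)] If jobs of equal type have equal processing times, or if all deadlines are equal, then the problem can be solved in $(kt)^{\Oh(k)}\cdot|I|^{\Oh(1)}$ time.
\item[b)] For every instance and every~$\varepsilon$ with $1/\varepsilon\in\mathbb{N}$, one can do one of the following in $(kt/\varepsilon)^{\Oh(k)}\cdot|I|^{\Oh(1)}$ time: report correctly that no better schedule is within distance~$k$, or find a schedule within distance~$k$ that has smaller makespan and exceeds no deadline by more than~$\varepsilon p_{\max}$.
\end{enumerate}
\end{corollary}
\begin{proof}
a) In the first case, $\nu\le t$. In the second case, every schedule with smaller makespan than~$\pi$ is feasible. We may thus set all deadlines to~$\infty$ and all processing times to~$1$.

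b) We may assume $p_{\max}>0$. Let $\eta:=\varepsilon p_{\max}/(4k)$. In a profile, record each processing time only after rounding it down to a multiple of~$\eta$. This leaves at most $4k/\varepsilon+1$ values. Let~$\hat\Delta_a$ be the value of~\eqref{eq:delta} for the rounded times. Each~$\lambda_b$ with $b\in S$ has a coefficient in $\{-1,0,1\}$ there, so $|\hat\Delta_a-\Delta_a|\le2k\eta$. In~(ii) and~(iii), replace~$\Delta_a$ by $\hat\Delta_a-2k\eta$, which lies between $\Delta_a-\varepsilon p_{\max}$ and~$\Delta_a$. The constraints remain min-closed. They hold whenever~$\pi_x$ is feasible, and they imply that no deadline is exceeded by more than~$\varepsilon p_{\max}$. The change of the makespan depends only on types and is still known exactly.
\end{proof}

\section{Hardness for Two Types}
We now show that, for exact deadlines and arbitrary processing times, a single job of a second type makes both neighborhoods hard to search.

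\begin{theorem}\label{thm:main}
\SWAP and \INSERT are \Wone-hard for~$k$. This holds even for instances that have all of the following properties:
\begin{itemize}
\item there are two types, and one of them occurs in only one job,
\item the setup time between the two types is~$1$ in both directions,
\item the initial schedule is feasible and has total setup time~$2$, and
\item all processing times are positive, and all numbers are encoded in unary.
\end{itemize}
\end{theorem}

The proof consists of two reductions that meet at the following problem.

\prob{UFP-Cover}{Points $1,\dots,Z$ with demands $\dem(z)\in\mathbb{N}_0$, a set of tasks, and an integer~$K$. Task~$i$ has a size $w_i\in\mathbb{N}$ and \emph{covers} the points of a non-empty interval $[s_i,e_i]\subseteq[1,Z]$.}{Is there a set~$U$ of at most~$K$ tasks such that, for each point~$z$, the tasks of~$U$ that cover~$z$ have total size at least $\dem(z)$?}

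\paragraph{From Constraints to Covering.}
\UFP is known to be \Wone-hard for~$K$~\cite{CMW20}. We give a separate reduction because we need unary numbers and, for Theorem~\ref{thm:equiv}, a parameter that is linear in the number of constraints.

\begin{proposition}\label{prop:cover}
Given an instance~$\Gamma$ of \CSP with $m\ge1$ constraints, one can compute an equivalent unary instance of \UFP with $K\le40m$ in $m^{\Oh(m)}\cdot|\Gamma|^{\Oh(1)}$ time.
\end{proposition}

The value of an unknown is carried along the line by a chain of tasks, each of which is shifted to the right by this value. A chain must not have gaps, so the value can only decrease along it. Such monotone propagation is familiar from grid tiling with inequalities~\cite{MS14}. We compare the sums of all values at the two ends of the line to rule out any decrease. In between, small changes to the task sizes test the constraints.

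\begin{proof}
We first rewrite~$\Gamma$ as a list of inequalities. Apart from trivial cases, we may assume that each variable occurs in a constraint and that each constraint allows some pair. Let $N\ge2$ be the least integer that bounds the sizes of all domains and of all lists of allowed pairs. Identify each domain with a subset of $[0,N-1]$. Repeat pairs so that each list has exactly~$N$ entries, indexed by $[0,N-1]$.

Introduce an unknown~$y_u$ for each variable~$u$ and an unknown~$y_e$ for each constraint~$e$. These are $q\le3m$ unknowns, and each ranges over $[0,N-1]$. For each constraint~$e$ and each of its two variables~$u$, let $\val_{e,u}(y)$ be the value of~$u$ in the pair with index~$y$. We express $y_u=\val_{e,u}(y_e)$ by
\[
y_u+\bigl(N-\val_{e,u}(y_e)\bigr)\ge N\qquad\text{and}\qquad(N-y_u)+\val_{e,u}(y_e)\ge N.
\]
Next, give each unknown a twin with the same range. Add
\begin{equation}\label{eq:ends}
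\sum_v(N-y_v)\ge q(N+1)\qquad\text{and}\qquad\sum_v y_v\ge q(N-1)
\end{equation}
as the first and the last inequality of the list, where the sums range over all~$2q$ unknowns. The first one says that $\sum_v y_v\le q(N-1)$. Both hold if the twin of each original unknown~$y_v$ gets the value $N-1-y_v$. Thus, the list is solvable if and only if~$\Gamma$ is.

Each inequality~$c$ has the form $\sum_{v\in V_c}f_{c,v}(y_v)\ge\beta_c$, where $\beta_c\ge0$ and the functions~$f_{c,v}$ take values in $[0,N]$. Moreover, $\sum_c|V_c|=8m+4q\le20m$.

\smallskip\noindent\emph{Stages.}
Go through the inequalities in order. For inequality~$c$, first create one \emph{loading stage} for each $v\in V_c$, and then one \emph{clearing stage} for each $v\in V_c$. Number all stages $1,\dots,K$ in the order of creation. Then $K\le40m$, and~$K$ is the budget of our instance. Each stage~$g$ belongs to one unknown and has a function~$\varphi_g$, which is~$f_{c,v}$ for a loading stage and the zero function for a clearing stage. Set $\gamma_g:=\beta_c$ if~$g$ is the last loading stage of inequality~$c$, and $\gamma_g:=0$ for all other stages. Let~$g^+$ be the next stage of the same unknown, or $K+1$ if there is none. For $g\in[0,K]$, let
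\[
A_g:=\{h\in[1,g]\mid h^+>g\}\qquad\text{and}\qquad H_g:=(3K)^gN.
\]
Thus, $A_g$ consists of the latest stage of each unknown that has appeared up to stage~$g$.

\smallskip\noindent\emph{Points, tasks, and demands.}
The points are the pairs $(g,i)\in[1,K]\times[0,N-1]$ in lexicographic order. For each stage~$g$ and each $y\in[0,N-1]$, there is a task $T(g,y)$ of size $H_g+\varphi_g(y)$. It covers the points~$z$ with $(g,y)\le z<(g^+,y)$. The demands are
\[
\dem(g,N-1):=\gamma_g+\sum_{h\in A_g}H_h\qquad\text{and}\qquad\dem(g,i):=\sum_{h\in A_{g-1}}H_h\quad\text{for }i<N-1.
\]
There are~$KN$ points and~$KN$ tasks, and all numbers are at most $K^{\Oh(K)}N$. This gives the running time. Two facts follow directly from the definition of the tasks.
\begin{enumerate}
\item[(F1)] The point $(g,N-1)$ is covered by all tasks of the stages in~$A_g$ and by no others.
\item[(F2)] A point $(g,i)$ is covered only by tasks of stages in $A_{g-1}\cup\{g\}$. The task $T(g,y)$ covers it if and only if $i\ge y$. For $h\in A_{g-1}$, the task $T(h,y)$ covers it if and only if $h^+>g$ or $i<y$.
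\end{enumerate}

\begin{claim}\label{cl:test}
Suppose that exactly one task $T(h,\xi_h)$ is chosen from each stage~$h$, and let~$g$ be the last loading stage of inequality~$c$. The demand of $(g,N-1)$ is met if and only if the values~$\xi_h$ of the loading stages of~$c$ satisfy~$c$.
\end{claim}
\begin{claimproof}
By~(F1), the demand is met if and only if $\sum_{h\in A_g}\varphi_h(\xi_h)\ge\beta_c$. The set~$A_g$ contains all loading stages of~$c$. Its other members are clearing stages, which contribute zero.
\end{claimproof}

$(\Rightarrow)$ Take a solution of the inequalities. From each stage~$g$, choose $T(g,y)$, where~$y$ is the value of the unknown of~$g$. By~(F1) and Claim~\ref{cl:test}, the demands of all points $(g,N-1)$ are met. Consider a point $(g,i)$ with $i<N-1$. By~(F2), each $h\in A_{g-1}$ with $h^+>g$ contributes at least~$H_h$. At most one $h\in A_{g-1}$ has $h^+=g$. For this~$h$, the tasks chosen from stages~$h$ and~$g$ have the same value~$y$, so one of them covers $(g,i)$. Both have size at least~$H_h$. Hence, the demand is met.

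$(\Leftarrow)$ Let~$U$ be a solution of the covering instance. The point $(g,N-1)$ has demand at least~$H_g$ and is not covered by tasks of stages after~$g$. The tasks of~$U$ from stages before~$g$ have total size at most $2KH_{g-1}<H_g$. So~$U$ contains a task of each stage. Since $|U|\le K$, it contains exactly one task $T(g,\xi_g)$ of each stage~$g$.

Suppose that $h^+=g\le K$ and $\xi_h<\xi_g$. Then $\xi_h<N-1$, and by~(F2), neither $T(h,\xi_h)$ nor $T(g,\xi_g)$ covers the point $(g,\xi_h)$. The tasks of~$U$ that cover it have total size at most $\dem(g,\xi_h)-H_h+KN<\dem(g,\xi_h)$, a contradiction. Thus, the values~$\xi_g$ are non-increasing along the stages of each unknown.

Now apply Claim~\ref{cl:test} to the two inequalities in~\eqref{eq:ends}. The values at the first loading stages of all unknowns sum to at most $q(N-1)$. The values at their last loading stages sum to at least $q(N-1)$. Hence, each unknown has the same value at all of its loading stages. By Claim~\ref{cl:test}, these values satisfy all inequalities.
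\end{proof}

\paragraph{Weights and Limits.}
We scale our scheduling instances so that setup times matter for the makespan but not for the deadlines. Suppose that there are~$n$ jobs and that all setup times are at most~$3$. We describe a job~$j$ by its type, a \emph{weight} $w(j)\in\mathbb{N}_0$, and a \emph{limit} $D(j)\in\mathbb{N}_0\cup\{\infty\}$. These stand for
\[
p_j:=4n\cdot w(j)+1\qquad\text{and}\qquad d_j:=4n\cdot D(j)+4n-1.
\]
The \emph{load} of a job in a schedule is the total weight of the jobs up to and including it.

\begin{observation}\label{obs:load}
A schedule is feasible if and only if no job has a load above its limit. If all jobs of a set have load at most~$D$, where $D\ge0$, then the set has total weight at most~$D$.
\end{observation}
\begin{proof}
A job with load~$L$ completes at a time in $[4nL+1,\,4nL+n+3(n-1)]$. This gives the first statement. For the second, consider the job of the set that is scheduled last.
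\end{proof}

Both of our constructions use an initial schedule of the form
\begin{equation}\label{eq:frame}
\pi=(\jf)\circ\sigma\circ(j^*,\jl).
\end{equation}
The jobs~$\jf$ and~$\jl$ have weights~$0$ and~$1$, respectively, and limit~$\infty$. The \emph{trigger}~$j^*$ is the only job of its type. Its limit is the total weight of all jobs minus one. Thus, the trigger meets its deadline in~$\pi$ and in every schedule that starts with it, but it is never the last job of a feasible schedule.

\paragraph{From Covering to Local Search.}
The only way to save a setup will be to bring the trigger to the front. This delays the other jobs and violates a number of deadlines, one for each point with positive demand. The remaining operations must repair these violations by postponing jobs, and postponing a job corresponds to choosing a task.

\begin{proposition}\label{prop:sched}
For each of \SWAP and \INSERT, there is a polynomial-time reduction from unary \UFP that sets $k=K+1$ and produces instances with the properties listed in Theorem~\ref{thm:main}.
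\end{proposition}
\begin{proof}
Let $k:=K+1$, $Q:=\max_z\dem(z)$, and $\dem(Z+1):=0$. For $z\in[1,Z+1]$, let
\[
L_z:=(2k+1)Qz+\sum_{i\,:\,s_i\le z}w_i\qquad\text{and}\qquad D_z:=Q+L_z-\dem(z).
\]
Since $0\le\dem(z)\le Q$ and $L_{z+1}\ge L_z+Q$, we have $L_z\le D_z$ and $D_1\le\dots\le D_{Z+1}$.

For each task~$i$, create a job~$x_i$ with weight~$w_i$ and limit~$D_{e_i+1}$, and a placeholder~$x'_i$ with weight~$0$ and limit~$\infty$. For each $z\in[1,Z+1]$, create a \emph{wall}~$W_z$, which is a sequence of $2k+1$ jobs, each with weight~$Q$ and limit~$D_z$. Let~$\sigma_z$ list first the jobs~$x_i$ with $s_i=z$, then the placeholders~$x'_i$ with $e_i+1=z$, and then~$W_z$. The initial schedule is~\eqref{eq:frame} with $\sigma:=\sigma_1\circ\dots\circ\sigma_{Z+1}$ and $w(j^*):=Q$. All jobs other than~$j^*$ have the same type, and both setup times between the two types are~$1$.

In~$\pi$, the jobs of~$\sigma_z$ have load at most~$L_z$ and limit at least~$D_z$. So~$\pi$ is feasible, and its total setup time is~$2$. All numbers are polynomial in the size of the unary input. A schedule has smaller total setup time exactly if it starts or ends with~$j^*$. Hence, the better schedules are exactly the feasible schedules that start with~$j^*$. For a set~$U$ of tasks, let $w_U(z)$ be the total size of the tasks of~$U$ that cover~$z$.

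$(\Rightarrow)$ Let~$U$ be a solution of the covering instance. For the swap distance, swap~$j^*$ with~$\jf$, and swap~$x_i$ with~$x'_i$ for each $i\in U$. For the insert distance, move~$j^*$ to the front, and move~$x_i$ directly before~$x'_i$ for each $i\in U$. These are at most~$k$ operations. For each $z\in[1,Z+1]$, the last job of~$W_z$ now has load $Q+L_z-w_U(z)\le D_z$. Each job~$x_i$ still precedes~$W_{e_i+1}$, so its load is at most~$D_{e_i+1}$. Thus, the new schedule is feasible and better than~$\pi$.

$(\Leftarrow)$ Let~$\pi'$ be a better schedule within distance~$k$. It starts with~$j^*$. At most~$2k$ jobs are moved, so each wall~$W_z$ contains an unmoved job~$g_z$.

For the insert distance, let~$U$ consist of the tasks~$i$ for which~$x_i$ is moved. The trigger has overtaken~$g_1$ and is therefore moved, so $|U|\le K$. For the swap distance, let~$U$ consist of the tasks~$i$ for which~$x_i$ has a later position in~$\pi'$ than in~$\pi$. The job~$\jf$ has a later position as well, so $|U|\le K$ by Observation~\ref{obs:moved}~b). In both cases, every job~$x_i$ with $i\notin U$ and $s_i\le z$ precedes~$g_z$ in~$\pi'$.

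Fix $z\in[1,Z]$. Consider the set that consists of
\begin{itemize}
\item the trigger and the jobs~$x_i$ with $i\notin U$ and $s_i\le z$, and
\item the jobs of $W_1,\dots,W_z$ and the jobs~$x_i$ with $i\in U$ and $e_i<z$.
\end{itemize}
The jobs of the first kind precede~$g_z$, and those of the second kind have limit at most~$D_z$. So all of them have load at most~$D_z$ in~$\pi'$. Their total weight is $Q+L_z-w_U(z)$. By Observation~\ref{obs:load}, this is at most~$D_z$, which means that $w_U(z)\ge\dem(z)$. Hence, $U$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:cover} and~\ref{prop:sched} together form a parameterized reduction from \CSP with $k\le40m+1$.
\end{proof}

The hard instances of~\cite{BGM+24} also come with the promise that an optimal schedule is within distance~$k$. This promise cannot be added to Theorem~\ref{thm:main} unless $\FPT=\Wone$. Under the promise, it suffices to compare~$C^\pi_{\max}$ with the optimum, which can be computed in polynomial time for two types~\cite[Propositions~1 and~2]{BGM+24}.

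\paragraph{A Reduction in the Opposite Direction.}
For unary instances, \CSP captures the difficulty of both problems up to a constant factor in the parameter.

\begin{theorem}\label{thm:equiv}
The decision versions of \SWAP and \INSERT on unary instances are \Wone-complete for~$k$. Each can be solved in $f(k)\cdot|I|^{o(k)}$ time for some computable~$f$ if and only if \CSP can be solved in $f'(m)\cdot|\Gamma|^{o(m)}$ time for some computable~$f'$. Both statements also hold for unary instances with two types.
\end{theorem}
\begin{proof}
The reduction above has $k\le40m+1$ and runs in $m^{\Oh(m)}\cdot|\Gamma|^{\Oh(1)}$ time. This gives hardness and the ``only if'' direction, already for two types.

Conversely, take any unary instance and a template $(r,\rho,S)$. Introduce a variable for each $a\in[1,r]$. Its values are triples $(y,z,\theta)$ with $0\le y<z\le n$ and $\theta\in[0,C^\pi_{\max}]$. Such a triple states that $B_a=\pi[y+1,z]$ and that the first job of~$B_a$ starts at time~$\theta$ in the new schedule. Keep only the triples under which all jobs of~$B_a$ meet their deadlines and complete before time~$C^\pi_{\max}$. Further require $z=y+1$ if $a\in S$, $y=0$ if $a=1$, $z=n$ if $a=r$, and $\theta=0$ if $a=\rho(1)$. The domains have polynomial size because the instance is unary.

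For each $a\in[1,r-1]$, add two constraints. The first says that~$B_{a+1}$ directly follows~$B_a$ in~$\pi$. The second says that the start time of~$B_{\rho(a+1)}$ equals the end time of~$B_{\rho(a)}$ plus the setup time between these blocks. The solutions correspond to the cut vectors~$x$ for which~$\pi_x$ is better than~$\pi$. By Proposition~\ref{prop:templates}, our instance is a yes-instance if and only if one of $k^{\Oh(k)}$ instances of \CSP with at most~$8k$ constraints is solvable. This gives the ``if'' direction.

For membership in \Wone, pad each of these instances to exactly $4k+1$ variables. Form the graph whose vertices are the pairs of a variable and a value, and whose edges join compatible values of distinct variables. The disjoint union of these graphs has a clique of size $4k+1$ if and only if one of the instances is solvable.
\end{proof}

\section{Hardness for Five Deadlines}
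The instances of Theorem~\ref{thm:main} have many processing times and many deadlines. Theorem~\ref{thm:fpt} explains the former. We now show that a constant number of deadlines suffices if numbers are given in binary and~$t$ may grow with~$k$.

\begin{theorem}\label{thm:five}
For numbers encoded in binary, \SWAP and \INSERT are \Wone-hard for~$k+t$, even if there are at most five distinct deadlines and the setup mapping is a metric with values in $[0,3]$.
\end{theorem}
\begin{proof}
Given positive integers $a_1,\dots,a_N$, $T$, and~$q$, it is \Wone-hard for~$q$ to decide whether $\sum_{i\in U}a_i=T$ for some set $U\subseteq[1,N]$ of size~$q$~\cite{DF95}. By appending the number $T+1$ once or twice, we may assume that~$N$ is even and that $A:=\max_i a_i>T$.

The idea is as follows. Each number~$a_i$ is represented by two jobs that share a slot. Bringing the trigger to the front forces jobs of~$q$ further types into these slots. This avoids extra setups only if~$q$ slots are emptied completely. Two deadlines then bound the sum of the corresponding numbers from above and from below.

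\smallskip\noindent\emph{Types.}
The types are $E$, $X$, $Y$, and the \emph{middle types} $M_0,\dots,M_q$. Consider the graph in which every middle type is adjacent to~$X$ and~$Y$, and~$E$ is adjacent to~$X$. Let~$\ell$ be the distance in this graph. In particular, $\ell(X,Y)=2$, $\ell(E,Y)=3$, and distinct middle types have distance~$2$.

\smallskip\noindent\emph{Jobs.}
Let $G:=\sum_{i=1}^N(2A-a_i)$, $Q:=(4q+3)(G+1)$, and
\[
D_1:=Q+G,\qquad D_2:=2Q+G-2qA+T,\qquad D_3:=2Q+G-T.
\]
Since $G\ge A>T$, we have $D_1\le D_2\le D_3$. Let $R:=N+2q$, which is even. We create the following jobs.
\begin{itemize}
\item For $i\in[1,N]$, there are two jobs of type~$M_0$. The job~$u_i$ has weight $2(A-a_i)$ and limit~$D_3$. The job~$v_i$ has weight~$a_i$ and limit~$\infty$.
\item For $h\in[1,q]$, there are two jobs~$c_h$ and~$c'_h$ of type~$M_h$, with weight~$0$ and limit~$D_1$.
\item For $i\in[0,R]$, there is a wall~$W_i$ of $4q+3$ jobs. They have type~$X$ if~$i$ is even and type~$Y$ otherwise. Each job of~$W_N$ has weight $G+1$ and limit~$D_2$, so~$W_N$ has total weight~$Q$. All other wall jobs have weight~$0$ and limit~$\infty$.
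\end{itemize}
The \emph{slots} are $\sigma_i:=(u_i,v_i)$ for $i\in[1,N]$, and $\sigma_{N+h}:=(c_h)$ and $\sigma_{N+q+h}:=(c'_h)$ for $h\in[1,q]$. The initial schedule is~\eqref{eq:frame} with
\[
\sigma:=W_0\circ\sigma_1\circ W_1\circ\dots\circ\sigma_R\circ W_R.
\]
The trigger has type~$E$ and weight~$Q$, and~$\jf$ and~$\jl$ have type~$X$. We set $k:=2q+1$ for the swap distance and $k:=4q+1$ for the insert distance.

All jobs of~$\sigma$ have load at most $G+Q=D_1$ in~$\pi$, so~$\pi$ is feasible. Its total setup time is $2R+2$. There are $q+4$ types, and the only limits are $D_1$, $D_2$, $D_3$, $\infty$, and that of the trigger.

$(\Rightarrow)$ Let $\{i_1,\dots,i_q\}$ be a solution. For each $h\in[1,q]$, exchange~$c_h$ with~$u_{i_h}$ and~$c'_h$ with~$v_{i_h}$. This takes~$2q$ swaps or at most~$4q$ insertions. With one more operation, swap~$j^*$ with~$\jf$ or insert~$j^*$ at the front. Each slot still holds a single middle type, so the total setup time is $2R+1$. The jobs before~$W_N$ have load at most $Q+G=D_1$. The last job of~$W_N$ has load $2Q+G-(2qA-T)=D_2$. All jobs~$u_{i_h}$ precede all jobs~$v_{i_h}$, so they have load at most $2Q+G-T=D_3$. Hence, the new schedule is feasible and better than~$\pi$.

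$(\Leftarrow)$ Let~$\pi'$ be a better schedule within distance~$k$. For both distances, at most $4q+2$ jobs are moved, so each wall~$W_i$ contains an unmoved job~$g_i$. For $i\in[1,R]$, \emph{gap~$i$} is the part of~$\pi'$ from~$g_{i-1}$ to~$g_i$.

\begin{claim}\label{cl:gaps}
The schedule~$\pi'$ starts with~$j^*$. Every job of a middle type lies in a gap, and no gap contains two different middle types.
\end{claim}
\begin{claimproof}
Each gap has setup time at least $\ell(X,Y)=2$, and the total setup time of~$\pi'$ is at most $2R+1$. A gap that contains~$j^*$ would have setup time at least~$4$. If~$j^*$ came after~$g_R$, then the part from~$g_R$ to the end would have setup time at least~$2$, because~$j^*$ is not last. So~$j^*$ comes before~$g_0$. It follows that the part up to~$g_0$ has setup time exactly~$1$, each gap has setup time exactly~$2$, and there is no setup after~$g_R$. Thus, $j^*$ is first, and all other jobs outside the gaps have type~$X$. A gap with two different middle types would have setup time at least $1+2+1$.
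\end{claimproof}

By Claim~\ref{cl:gaps}, the trigger is moved, and for the swap distance so is~$\jf$. For both distances, at most~$4q$ jobs of middle types are therefore moved.

Every job after~$g_N$ has load at least $Q+G+1>D_1$ in~$\pi'$. Hence, the~$2q$ jobs~$c_h$ and~$c'_h$ have all overtaken~$g_N$, so they are moved and lie in the gaps $1,\dots,N$. Let $U\subseteq[1,N]$ be the set of gaps that contain one of them. By Claim~\ref{cl:gaps}, we have $|U|\ge q$. Moreover, for each $i\in U$, the jobs~$u_i$ and~$v_i$ lie outside gap~$i$ and are thus moved. This gives $2q+2|U|\le4q$. Consequently, $|U|=q$, and the jobs~$u_i$ and~$v_i$ with $i\notin U$ are unmoved. In particular, they precede~$g_N$.

These unmoved jobs, the trigger, and the jobs of~$W_N$ all have load at most~$D_2$. Observation~\ref{obs:load} gives
\[
2Q+G-\sum_{i\in U}(2A-a_i)\le D_2,\qquad\text{that is,}\qquad\sum_{i\in U}a_i\le T.
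\]
Now add the jobs~$u_i$ with $i\in U$ to this set. They have limit $D_3\ge D_2$, so
\[
2Q+G-\sum_{i\in U}a_i\le D_3,\qquad\text{that is,}\qquad\sum_{i\in U}a_i\ge T.
\]
Hence, $U$ is a solution.
\end{proof}

\begin{corollary}\label{cor:class}
Assume $\FPT\ne\Wone$, and let~$P$ be a subset of the three parameters $t$, $\nu$, and~$\mu$. For numbers encoded in binary, each of \SWAP and \INSERT is fixed-parameter tractable for~$k$ plus the parameters in~$P$ if and only if~$P$ contains both~$t$ and~$\nu$.
\end{corollary}
\begin{proof}
If~$P$ contains~$t$ and~$\nu$, apply Theorem~\ref{thm:fpt}. If it does not contain~$\nu$, apply Theorem~\ref{thm:five}. If it does not contain~$t$, apply the hardness theorem of Balzereit et al.~\cite{BGM+24}. It states that, unless $\FPT=\Wone$, neither problem is fixed-parameter tractable for~$k$ even if all processing times are~$1$ and all deadlines are~$\infty$.
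\end{proof}

\section{Conclusion}
Unless $\FPT=\Wone$, a small number of product types does not by itself make the swap and insert neighborhoods tractable: one job of a second type is enough for hardness. Both neighborhoods do become fixed-parameter tractable once the number of distinct processing times is small as well.

Several questions remain. Theorem~\ref{thm:main} uses many deadlines, while the number of types in Theorem~\ref{thm:five} grows with~$k$. What is the complexity for~$k$ when both~$t$ and~$\mu$ are constant? Theorem~\ref{thm:five} also relies on large numbers, so the parameter $k+t+\mu$ remains open for unary instances. Finally, the algorithm of Theorem~\ref{thm:fpt} enumerates all templates. For its use inside a hill climber, it would help to know whether the factor~$k^{\Oh(k)}$ can be lowered to~$2^{\Oh(k)}$ for constant~$t$ and~$\nu$.

\end{document}
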